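# Fibonacci Limits on Pseudo-Labels from Stale and Heterogeneous Bayesian Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation-based asynchronous federated learning (FL), such as FedEcho, caches the latest prediction of each client and pools these predictions into a training target. This paper asks how accurate the resulting hard label can be. Each teacher is modeled as reporting an exact posterior. The teachers form at most $w$ hidden *lineages*, and within a lineage newer teachers know everything that older ones know. Some teacher has accuracy at least $a$, and the server labels one input from the cached predictions and their time order.

For fixed $w$, as $a\to0$, with unrestricted numbers of teachers and classes, we prove that the best worst-case accuracy is $a^{F_{2w}/F_{2w-1}}$ up to logarithmic factors, where $F_j$ are the Fibonacci numbers. The exponents are $1,\frac32,\frac85,\frac{21}{13},\dots$. For rules that ignore the time order, as FedEcho's pooling does, the exponent is the golden ratio for every $w\ge2$. In this model, staleness alone or heterogeneity alone costs at most a factor $w$, while the two together cost a power of $a$.

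## 1 Introduction

An asynchronous FL server updates its model without waiting for slow clients [1]. The information it holds is therefore of mixed age and comes from clients with different data. Wang, Ma and Chen [2] address both problems with FedEcho. The server stores each client's logits on an unlabeled set and averages them. It then trains against the averaged prediction and its hard label, with an entropy-dependent weight between the two losses.

The convergence theorem of [2] treats distillation as a small clipped perturbation, so it does not measure the quality of the target. One might hope that a better use of uncertainty would make the target nearly as accurate as the best cached teacher.

This is easy when only one of the two problems is present. If the teachers differ only in age, the server can follow the newest one. If there are $w$ sources and no outdated teachers, following a random teacher loses at most a factor $w$. With both problems present, an old teacher may have been superseded, or it may be the latest report from the best source. This leads to the following question:

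> *When cached teachers are both **stale** and **heterogeneous**, how much of the best teacher's accuracy can any pooling rule retain?*

We answer it up to logarithmic factors for exact Bayesian teachers in at most $w$ hidden lineages, with $w$ fixed and the best teacher's accuracy $a$ small. The results concern the distillation target. They are not lower bounds on the gradient-norm rate of [2].

The contributions are as follows.

- **An impossibility result for every rule.** We construct instances that hold any pooling rule to accuracy $O_w(a^{F_{2w}/F_{2w-1}})$. Against rules that ignore time order, two lineages suffice to force $\widetilde O(a^{\varphi})$, where $\varphi=(1+\sqrt5)/2$.
- **A matching rule.** An explicit uncertainty-aware rule and its order-free version attain these exponents without knowing the lineages.
- **A separation from existing rules.** Neither averaging logits nor following the lowest-entropy teacher has a positive worst-case guarantee when $a\le1/8$ and $w\ge2$.

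## 2 Related Works

**Federated distillation.** FedDF [3] distills an ensemble of client models on unlabeled data, and Itahara et al. [4] sharpen the pooled prediction. FedEcho [2] and FedRevive [5] apply distillation to stale updates, while CRAD [6] weights teachers by class-wise reliability. Dubey and Huo [7] give matching rates for logit distillation under bandwidth limits. Here communication is free, and the difficulty lies in deciding which predictions to trust.

**Robust forecast aggregation.** The closest earlier work is that of Arieli, Babichenko and Smorodinsky [8], whose model of Bayesian experts and an ignorant aggregator we adopt. For two experts with nested information and a binary outcome, they show that the minimax square-loss regret is $(5\sqrt5-11)/8$. They also pose the problem of competing with the best expert under general correlation. We study that benchmark for classification accuracy, and do not address their square-loss question. Later work covers the computation of robust aggregators [9], unknown state spaces [10], and max-min aggregation of calibrated forecasts [11]. We know of no earlier accuracy bounds for several interleaved chains of nested experts.

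**Tools.** Representing nested information by a martingale of posteriors is classical [12] and is used in [8]. Our rule gives harmonic weights to recency ranks, an idea from recency-rank coding [13]. The analysis uses Doob's maximal inequality and a stopping argument in the style of the Garsia–Neveu lemma.

## 3 The Proposed Method: RecentList

### 3.1 Preliminaries

Fix one unlabeled input with unknown label $Y\in[C]$. The server holds probability vectors $p_1,\dots,p_N$ on $[C]$, indexed from oldest to newest. A *rule* is a randomized map, defined for all $N$ and $C$, from this list to a label $\hat Y$. Its *accuracy* is $\Pr(\hat Y=Y)$. A rule is *symmetric* if permuting the list does not change its output distribution.

**Pooling in FedEcho.** FedEcho forms
$$\bar p=\operatorname{softmax}\Big(\frac1N\sum_{t=1}^N\ln p_t\Big)$$
and uses $\arg\max\bar p$ as its hard label. This rule is symmetric. With mixing weight $\alpha$, FedEcho's distillation loss is minimized by the prediction $\alpha\bar p+(1-\alpha)e_{\arg\max\bar p}$, where $e_y$ is the point mass at $y$. That prediction has the same top label for every $\alpha$.

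### 3.2 RecentList: Uncertainty-Aware Pooling of Hard Labels

Given a target teacher accuracy $a\in(0,1]$ and an integer $w\ge1$, set
$$\beta=100+\lceil\log_2(w/a)\rceil,\qquad \mathcal H=\{2^{-1},2^{-2},\dots,2^{-4\beta}\}.$$
For a prediction $p$, define its *confidence*, its *scores* and its *list at threshold $h$* by
$$n(p)=\|p\|_\beta,\qquad g_p(y)=\frac{p(y)^\beta}{n(p)^{\beta-1}},\qquad L_h(p)=\{y:g_p(y)\ge h\}.$$
We have $\max_yp(y)\le n(p)\le1$ and $\sum_yg_p(y)=n(p)$. Each teacher thus divides a budget equal to its confidence among its leading labels.

---

**Algorithm 1** RecentList

**Input:** predictions $p_1,\dots,p_N$ and the parameter $\beta$.

1. Draw $h$ uniformly from $\mathcal H$ and form $L_h=\bigcup_tL_h(p_t)$.
2. Sort the labels of $L_h$ by the newest teacher that lists them, newest first. Break ties by label index.
3. Draw $r\in\{1,\dots,8^\beta\}$ with probability proportional to $1/r$.
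4. Output the label of rank $r$.

**Symmetric version:** after Step 1, output a uniform element of $L_h$.

In either version, output label 1 if the requested label does not exist.

---

A label enters $L_h$ only once, so many stale teachers repeating it gain no extra weight. The correct label can be crowded out only by many *distinct* labels. The analysis shows that a lineage which lists many distinct labels must sometimes become highly confident.

**Server overhead.** The rule needs the cached predictions and their time order. It uses no labels and no further communication.

## 4 Theoretical Analysis

An *instance* consists of $N$, $C$, a random label $Y$, and $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_N$ describing what each teacher knows.

**Assumption 4.1 (Bayesian teachers).** $p_t(y)=\Pr(Y=y\mid\mathcal F_t)$ for all $t$ and $y$.

**Assumption 4.2 (Bounded heterogeneity).** There is a fixed partition of $[N]$ into at most $w$ *lineages* such that $\mathcal F_s\subseteq\mathcal F_t$ whenever $s<t$ lie in the same lineage. The rule is not given the partition.

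**Assumption 4.3 (One useful teacher).** $\mathbb E\max_yp_t(y)\ge a$ for some $t$.

Assumption 4.1 is favorable to uncertainty-aware pooling, since every reported confidence is correct. A lineage idealizes clients that share a data source and have reached different stages of training. Different lineages may be arbitrarily correlated.

Let $A(a,w)$ be the supremum, over rules, of the worst-case accuracy over all instances satisfying these assumptions. Define $A^{\rm sym}(a,w)$ in the same way for symmetric rules. With $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$, put
$$\gamma_w=F_{2w}/F_{2w-1}.$$
The sequence $\gamma_w$ increases from $1$ to $\varphi$.

**Theorem 4.4 (Impossibility).** Let $J\ge1$ and $0<a\le2^{-9}$ satisfy $F_{2J+1}\le\log_2\frac1{2a}$. Then
$$A(a,J+1)\le25\cdot12^J\,a^{\gamma_{J+1}}\qquad\text{and}\qquad A^{\rm sym}(a,2)\le25\cdot12^J\,a^{\gamma_{J+1}}.$$
The hard instances have $N\le1/a$ teachers and $C=\lceil a^{-2}\rceil$ classes.

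**Theorem 4.5 (Accuracy of RecentList).** Under Assumptions 4.1–4.3, Algorithm 1 and its symmetric version have accuracy at least
$$\frac{a^{\gamma_w}}{10^7\,w\,\beta^7}\qquad\text{and}\qquad\frac{a^{\varphi}}{10^7\,w\,\beta^7},$$
respectively. For $w=1$, the symmetric version has accuracy at least $a/(256\beta^3)$.

**Corollary 4.6.** Fix $w$ and let $a\to0$. Up to powers of $\log(1/a)$, the optimal accuracies are as follows.

| Lineages | $1$ | $2$ | $3$ | $4$ | any $w\ge2$ |
|---|---|---|---|---|---|
| $A(a,w)$ | $a$ | $a^{3/2}$ | $a^{8/5}$ | $a^{21/13}$ | $a^{F_{2w}/F_{2w-1}}$ |
| $A^{\rm sym}(a,w)$ | $a$ | $a^{\varphi}$ | $a^{\varphi}$ | $a^{\varphi}$ | $a^{\varphi}$ |

**Remark 4.7 (Origin of the exponents).** Both proofs follow one recursion, which we describe informally. Suppose a lineage shows the correct label with confidence $b$ on an event of probability $\mu$. A second lineage can hide that label among $k$ decoys by showing and withdrawing them in turn.

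Posteriors form a martingale, so some decoys must instead rise to confidence about $kb$. These are correct on an event of probability about $\mu kb$. To keep the server's accuracy at $\mu/k$, they must themselves be hidden among $k^2b$ decoys. Iterating
$$(k,b)\mapsto(k^2b,\;kb)$$
produces Fibonacci exponents.

With time order visible, a lineage can be hidden only by one that ends later, so the recursion has $w-1$ steps. Without it, two lineages can take turns hiding each other.

**Remark 4.8 (Scope).** The exponents describe inputs with many classes on which even the best teacher is usually wrong. Constants and logarithmic factors are not optimized.

Theorem 4.4 concerns one input at a time. It extends to a table of inputs if each has an independent copy of the construction, with a fresh partition, because the other inputs then carry no information. It does not cover a server that learns a partition shared by all inputs. Once the partition is known, following the newest teacher of a random lineage gives accuracy at least $a/w$.

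## 5 Results for Existing Rules

The guarantee of RecentList does not depend on $N$ or $C$. Two natural alternatives have no such guarantee.

**Proposition 5.1.** There are instances satisfying Assumptions 4.1–4.3 with the following properties.

1. For all $N,C\ge2$, there is an instance with $w=1$ and $a=1-1/C$ on which every rule depending only on $\bar p$ has accuracy at most $4/N+\ln2/\ln C$.
2. For all $J\ge1$ and $C\ge2$, there is an instance with $N=w=2$ and $a=1/8$ on which the top label of the lowest-entropy teacher has accuracy at most $2^{-J}+1/C$.

By the first statement, the failure of mean logits cannot be repaired by changing the temperature or the entropy-dependent mixing weight. The information is lost during averaging.

## 6 Conclusions

For Bayesian teachers in a fixed number of hidden lineages, we determined the exact exponent of the worst-case pseudo-label accuracy as the best teacher's accuracy tends to zero. FedEcho's hard label can be improved from no guarantee to $\widetilde\Theta(a^\varphi)$ by a symmetric rule when $w\ge2$. Using time order improves this to $\widetilde\Theta(a^{F_{2w}/F_{2w-1}})$, and no rule goes further in this model. The exact logarithmic factors and the case of miscalibrated teachers remain open.

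## Appendix A: Discussion of Existing Rules

Write $\mathbf u$ for the uniform distribution on $[C]$, and write $\langle y,b\rangle=be_y+(1-b)\mathbf u$.

**Proof of Proposition 5.1.** In both parts $Y$ is uniform.

*Part 1.* Put $v=2\ln C/N$. All teachers observe $G=ve_Y+\sqrt v\,\xi$, where $\xi$ is an independent standard Gaussian vector. The last teacher also observes $Y'$, independent of $\xi$, with
$$\Pr(Y'=y\mid Y)\propto1+(C^2-1)\mathbf 1\{y=Y\}.$$
Its accuracy is at least $\Pr(Y'=Y)\ge1-1/C$.

The first $N-1$ posteriors equal $\operatorname{softmax}(G)$, and the last equals $\operatorname{softmax}(G+2\ln C\,e_{Y'})$. Hence $\bar p$ is a function of $v(e_Y+e_{Y'})+\sqrt v\,\xi$. Comparing the conditional law of this vector with $\mathcal N(0,vI)$ gives
$$I(Y;\bar p)\le\frac{\mathbb E\|v(e_Y+e_{Y'})\|^2}{2v}\le\frac{4\ln C}N.$$
Fano's inequality bounds the accuracy by $(I(Y;\bar p)+\ln2)/\ln C$.

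*Part 2.* Name the teachers $0$ and $1$, and let $Y'$ be an independent uniform label. Choose $\frac14=b_0<\dots<b_J\le\frac13$. Set $\mu_0=\frac18$ and $\mu_{j+1}=\mu_jb_{j+1}/(1-b_{j+1})\le\mu_j/2$. Independently of $(Y,Y')$, choose one of the following cases.

- With probability $\mu_j$, teacher $j\bmod2$ observes $(j,Y)$. If $j<J$, the other teacher observes $(j+1,Y')$.
- With probability $\frac38$, only teacher $0$ observes anything, and it observes $(0,Y')$.
- Otherwise neither teacher observes anything.

A teacher observing $(j,y)$ has posterior $\langle y,b_j\rangle$, whose entropy decreases with $j$. Teacher $0$ has accuracy at least $\frac18$. The selected label is independent of $Y$ except in the case of probability $\mu_J\le2^{-J}$. ∎

## Appendix B: Lower Bound Analysis

**Proof of Theorem 4.4.** Write $\gamma=\gamma_{J+1}$ and take $C=\lceil a^{-2}\rceil$.

**Parameters.** Let $\theta=\log_2(\frac1{2a})/F_{2J+1}\ge1$. Define
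$$a_j=2^{-\lfloor\theta F_{2(J-j)+1}\rfloor}\quad(0\le j\le J),\qquad k_j=a_{j+1}/a_j\quad(j<J),\qquad k_J=1.$$
Then $2a\le a_0\le4a$ and $a_J\le\frac12$. For $j<J$ we have $a_j\le\frac14$, and $k_j\ge2$ is an integer. For all $j$ we have $k_j\ge2^{\theta F_{2(J-j)}-1}$. The identity $F_{2i+1}+F_{2i+3}+\dots+F_{2J+1}=F_{2J+2}-F_{2i}$ therefore gives
$$\frac{a_0a_1\cdots a_j}{k_j}\le2^{j+2}\,2^{-\theta F_{2J+2}}=2^{j+2}(2a)^\gamma\le2^{j+4}a^\gamma.\tag{1}$$

**Episodes.** An *episode of order $j$* is a random sequence of $T_j=k_0\cdots k_{j-1}$ predictions. It ends either *live* with a label $y$, or *dead*. Its *terminal value* is $\langle y,a_j\rangle$ in the first case and $\mathbf u$ in the second.

- An episode of order $0$ draws $y$ uniformly, displays $\langle y,a_0\rangle$, and ends live with label $y$.
- An episode of order $j+1$ has $k_j$ blocks of length $T_j$, filled in turn with independent episodes of order $j$. Whenever one ends live with label $y$, toss a coin with heads probability $1/k_j$. On heads, fill all remaining slots with $\langle y,a_{j+1}\rangle$ and end live with label $y$. If no coin lands heads, end dead.

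Drawing a label and tossing a coin both preserve the mean prediction, because
$$\mathbb E_y\langle y,a_0\rangle=\mathbf u,\qquad\langle y,a_j\rangle=\tfrac1{k_j}\langle y,a_{j+1}\rangle+\big(1-\tfrac1{k_j}\big)\mathbf u.$$
Thus $\mathbf u$, the displayed predictions and the terminal value form a martingale with respect to the history of labels and coins.

Let $s_j$ be the probability of ending live. Then $s_0=1$ and $s_{j+1}=1-(1-s_j/k_j)^{k_j}$. Using $1-e^{-s}\ge s/(1+s)$ and $(1-1/k)^k\ge\frac14$ for $k\ge2$, we get
$$s_j\ge\frac1{j+1},\qquad s_{j+1}\le\frac34.\tag{2}$$

Define a joint law $Q_j$ of an order-$j$ episode and $Y$ as follows. If the episode ends live, declare a *win* with probability $a_j$ and let $Y$ be its label. Without a win, draw $Y$ uniformly and independently. Given the episode, $Y$ is then distributed according to the terminal value. By the martingale property, each displayed prediction is the $Q_j$-posterior of $Y$ given the history through its slot.

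**Weights.** Put
$$\nu_0=\tfrac12,\qquad\mu_j=\nu_js_ja_j,\qquad\nu_{j+1}=\frac{\mu_j}{1-s_{j+1}}.$$
By (2), $\nu_{j+1}\le4\mu_j$ and $\mu_{j+1}\le3a_{j+1}\mu_j$. In particular $\mu_j\le(3/4)^ja_0/2$ for $j<J$. Together with (1) and $k_j\le1/(2a_0)$, this yields
$$\frac{\mu_j}{k_j}\le8\cdot6^ja^\gamma,\qquad\sum_{j<J}\mu_jk_j\le1,\qquad\sum_{j\le J}(j+1)\nu_j\le\tfrac12+40a_0<1.\tag{3}$$

**The instance with time order.** Let $N=T_J=a_J/a_0$ and $V_J=[N]$. For $j=J-1,\dots,0$, split $V_{j+1}$ into $k_j$ consecutive blocks of length $T_j$, and let $V_j$ be block number $I_j$. Lineage $c\in\{0,\dots,J\}$ is $V_c\setminus V_{c-1}$, with $V_{-1}=\emptyset$. Each choice of $I=(I_0,\dots,I_{J-1})$ defines one instance.

Lineage $c$ receives either nothing, or an order $j\ge c$ together with an order-$j$ episode laid out on $V_j$. In the latter case, its teacher in slot $t$ observes $j$ and the history through slot $t$. The joint law is a mixture of the following scenarios.

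- **Scenario $W_j$**, of probability $\mu_j$. Draw an episode and $Y$ from $Q_j$ conditioned on a win, and give this episode to lineages $0,\dots,j$. If $j<J$, give lineage $j+1$ an independent episode of order $j+1$ conditioned to end dead. The other lineages receive nothing.
- **Padding for each pair $c\le j$.** Only lineage $c$ receives an episode, of order $j$. The joint measure of the episode and $Y$ is $\nu_jQ_j$ restricted to outcomes without a win. If $c=j\ge1$, restrict it further to live episodes.
- **The remaining probability.** No lineage receives anything, and $Y$ is uniform.

On the event that lineage $c$ receives order $j$, the joint measure of its episode and $Y$ is exactly $\nu_jQ_j$. Indeed, $W_j$ supplies the wins, of mass $\nu_js_ja_j$. If $c=j\ge1$, then $W_{j-1}$ supplies the dead episodes, of mass $\nu_j(1-s_j)$, with $Y$ uniform and independent of the episode. Padding supplies the rest.

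The first two kinds of scenario therefore have total probability at most $\sum_j(j+1)\nu_j<1$. So the mixture is well defined, and teachers that receive an episode report its displayed predictions. Teachers that receive nothing report $\mathbf u$, since $Y$ is uniform in every scenario. Information is nested within each lineage. The teacher of lineage $0$ has accuracy at least $\nu_0a_0\ge a$. Assumptions 4.1–4.3 thus hold with $w=J+1$.

**Bounding the accuracy.** Fix a rule and draw the $I_j$ independently and uniformly. In every scenario other than the $W_j$, the label is uniform and independent of the predictions. These scenarios contribute at most $1/C$.

Consider $W_j$ with $j<J$. All predictions outside $V_{j+1}$ equal $\mathbf u$, and the $k_j$ blocks of $V_{j+1}$ hold independent episodes of order $j$. Block $I_j$ is conditioned to end live, and its label is $Y$. Every other block ends live with probability
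$$\pi_j=\frac{s_j(1-1/k_j)}{1-s_j/k_j}\ge\frac1{2(j+1)}.$$
Given that it ends live, such a block has the same law as block $I_j$.

Reveal $V_{j+1}$ and these $k_j$ episodes to the rule. Then $I_j$ is uniform over the $R$ live blocks, where $R\sim1+\operatorname{Bin}(k_j-1,\pi_j)$. The labels of these blocks are independent and uniform. Their largest multiplicity is at most one plus the number of coinciding pairs. The success probability in $W_j$ is therefore at most
$$\mathbb E\,\frac{1+\binom R2/C}{R}\le\frac1{k_j\pi_j}+\frac{k_j}{2C}\le\frac{2(j+1)}{k_j}+\frac{k_j}{2C}.\tag{4}$$

In $W_J$ we bound the success probability by $1=1/k_J$. By (3) and (4), the accuracy averaged over $I$ is at most
$$\sum_{j=0}^J16(j+1)6^ja^\gamma+\frac2C\le25\cdot12^Ja^\gamma.$$
The same bound holds for some fixed $I$, which proves the first claim.

**Symmetric rules.** Use two lineages with $T_J$ slots each. Order $j$ is used only by lineage $j\bmod2$ and is laid out on its last $T_j$ slots. Earlier teachers of that lineage observe only $j$.

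In $W_j$, lineage $j\bmod2$ receives the winning episode. If $j<J$, the other lineage receives an independent dead episode of order $j+1$. Pad each order to the measure $\nu_jQ_j$ as before. The same verification gives Assumptions 4.1–4.3 with $w=2$.

In $W_j$ with $j<J$, the multiset of predictions is determined by an unordered collection of $k_j+1$ episodes of order $j$. Given that collection, the winning episode is uniform among the $R\sim1+\operatorname{Bin}(k_j,\pi_j)$ live ones. Hence (4) and the final sum hold for every symmetric rule. In both constructions $N\le2T_J\le1/a$. ∎

## Appendix C: Accuracy Analysis

Call a lineage **$(\mu,b)$-strong** if its last prediction $p$ satisfies
$$\mathbb E\big[n(p)\,\mathbf 1\{n(p)\ge b\}\big]\ge\mu.$$
The predictions of a lineage form a martingale, and $n$ is convex. By Assumption 4.3, the last prediction of some lineage has $\mathbb E\,n(p)\ge a$. That lineage is $(a/2,a/2)$-strong.

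**Proof of Theorem 4.5.** Let $\gamma=\gamma_w$ for Algorithm 1 and $\gamma=\varphi$ for its symmetric version. Put
$$\lambda=\tfrac12(a/2)^\gamma\ge a^\gamma/8,\qquad\delta=\frac{\lambda}{10^6w\beta^7}.\tag{5}$$
It suffices to show that the accuracy exceeds $\delta$. Suppose it does not.

Set $b_0=a/2$ and $k_0=b_0/\lambda=2b_0^{1-\gamma}$, and define
$$k_{j+1}=k_j^2b_j,\qquad b_{j+1}=k_jb_j.$$
Some lineage is $(k_0\lambda,b_0)$-strong. As long as $k_0,\dots,k_j\ge1$, Lemma D.3 turns a $(k_j\lambda,b_j)$-strong lineage into a $(k_{j+1}\lambda,b_{j+1})$-strong one.

**With time order.** By induction, with $F_{-1}=1$,
$$k_j=k_0^{F_{2j+1}}b_0^{F_{2j}},\qquad b_j=k_0^{F_{2j}}b_0^{F_{2j-1}}.$$
The ratios $F_{2j}/F_{2j+1}$ increase with $j$, and $k_0\ge b_0^{-F_{2w-2}/F_{2w-1}}$. Hence $k_j\ge1$ for all $j\le w-1$, and Lemma D.3 applies $w$ times. Each application gives a lineage that ends strictly later than the previous one. This produces $w+1$ distinct lineages, a contradiction.

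**Without time order.** The identities $\varphi^2=\varphi+1$ and $\varphi^3=2\varphi+1$ give
$$k_{j+1}^\varphi b_{j+1}=(k_j^\varphi b_j)^{\varphi^2},\qquad k_0^\varphi b_0=2^\varphi.$$
So $k_j^\varphi b_j$ exceeds $1$ and tends to infinity. Since $n\le1$, a $(k_j\lambda,b_j)$-strong lineage must have $b_j\le1$ and $k_j\le1/\lambda$. The first inequality forces $k_j\ge1$, so Lemma D.3 applies at every step. The two together bound $k_j^\varphi b_j$ by $\lambda^{-\varphi}$, a contradiction.

**One lineage without time order.** Here every $L_h$ is $\mathcal F_N$-measurable. Write $n=n(p_N)$ and $S=\sum_{h\in\mathcal H}h|L_h|$. Lemma D.2 gives $\mathbb ES\le4\beta^2\,\mathbb En$. Use $1/|L_h|\ge h/S$, Lemma D.1 and Cauchy–Schwarz, counting empty lists as zero. The accuracy is at least
$$\frac1{4\beta}\sum_h\mathbb E\frac{p_N(L_h)}{|L_h|}\ge\frac1{16\beta}\,\mathbb E\Big[\frac{n^2}S\,\mathbf 1\{n\ge a/2\}\Big]\ge\frac{(\mathbb En/2)^2}{16\beta\,\mathbb ES}\ge\frac a{256\beta^3}.\qquad∎$$

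**Proof of Corollary 4.6.** Theorem 4.5 gives all the lower bounds. For $w=1$, a single teacher of accuracy exactly $a$ gives the upper bound. For $A(a,w)$ with $w\ge2$, apply Theorem 4.4 with $J=w-1$.

For symmetric rules, let $z=\log_2\frac1{2a}\ge8$ and take the largest $J$ with $F_{2J+1}\le z$. Then $F_{2J+1}>z/3$ and $2^J\le z$. The continued-fraction bound $0<\varphi-\gamma_{J+1}<F_{2J+1}^{-2}$ gives $a^{\gamma_{J+1}}\le3a^\varphi$. Hence, for $w\ge2$,
$$A^{\rm sym}(a,w)\le A^{\rm sym}(a,2)\le75z^4a^\varphi.\qquad∎$$

## Appendix D: Supporting Lemmas

**Lemma D.1.** Every prediction $p$ satisfies $|L_h(p)|\le n(p)/h$. If $n(p)\ge a/2$, then
$$\sum_{h\in\mathcal H}h\,p(L_h(p))\ge\tfrac12n(p)^2-2^{-4\beta}\ge\tfrac14n(p)^2.$$

*Proof.* Write $n=n(p)$. The first claim follows from $\sum_yg_p(y)=n$.

Jensen's inequality under $p$ gives $\sum_yp(y)^{\beta+1}\ge(n^\beta)^{\beta/(\beta-1)}$. Since $n\ge2^{1-\beta}$,
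$$\sum_yp(y)g_p(y)\ge n^{2+1/(\beta-1)}\ge n^2/2.$$
Every $z\in[0,1]$ satisfies $z\le2^{-4\beta}+\sum_{h\in\mathcal H}h\mathbf 1\{z\ge h\}$. Apply this to $z=g_p(y)$ and average under $p$. Finally, $2^{-4\beta}\le a^2/16\le n^2/4$. ∎

**Lemma D.2 (Many distinct labels force high confidence).** Let $q_1,\dots,q_m$ be a martingale of probability vectors. Put $n_t=n(q_t)$ and $K=|\bigcup_tL_h(q_t)|$. Then $h\,\mathbb EK\le\beta\,\mathbb En_m$. Moreover, for all $x\ge0$ and $b>0$,
$$\frac h\beta\,\mathbb E(K-x)_+\le e^{-hx/(\beta b)}+\mathbb E\big[n_m\mathbf 1\{n_m\ge b\}\big].\tag{6}$$

*Proof.* Let $\mathcal G_t$ be the filtration. Write $g_t=g_{q_t}$ and $\sigma_t=g_t/n_t$, so that $\sum_y\sigma_t(y)=1$. By convexity of the norm, $d_t=\mathbb E[n_{t+1}\mid\mathcal G_t]-n_t\ge0$.

The function $(u,v)\mapsto u^\beta v^{1-\beta}$ is convex on $u\ge0$, $v>0$. Its tangent plane at $(q_t(y),n_t)$ gives
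$$\mathbb E[g_{t+1}(y)\mid\mathcal G_t]\ge g_t(y)-(\beta-1)\sigma_t(y)d_t.$$
For fixed $s$, the process
$$X_t(y)=g_t(y)+(\beta-1)\sum_{s\le i<t}\sigma_i(y)d_i,\qquad t\ge s,$$
is therefore a nonnegative submartingale dominating $g_t(y)$.

Let $K_{\ge s}=|\bigcup_{t\ge s}L_h(q_t)|$. Apply Doob's maximal inequality to each $X_t(y)$ and sum over $y$:
$$h\,\mathbb E[K_{\ge s}\mid\mathcal G_s]\le\mathbb E\Big[n_m+(\beta-1)\sum_{s\le i<m}d_i\;\Big|\;\mathcal G_s\Big]\le\beta\,\mathbb E[n_m\mid\mathcal G_s].\tag{7}$$
Taking $s=1$ proves the first claim.

For $u\ge0$, let $\tau$ be the first time at which more than $u$ distinct labels have been listed. On the event $\{\tau=s\}\in\mathcal G_s$ we have $K-u\le K_{\ge s}$. Put $\Psi(u)=\mathbb E(K-u)_+$ and $M=\mathbb E[n_m\mathbf 1\{n_m\ge b\}]$. Summing (7) over these events gives
$$\frac h\beta\Psi(u)\le\mathbb E\big[n_m\mathbf 1\{K>u\}\big]\le b\Pr(K>u)+M.$$
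The function $\Psi$ is absolutely continuous, with $\Psi'(u)=-\Pr(K>u)$ almost everywhere. Hence $e^{hu/(\beta b)}\big(\frac h\beta\Psi(u)-M\big)$ is nonincreasing. Its value at $0$ is at most $\mathbb En_m\le1$, which proves (6). ∎

**Lemma D.3 (Amplification).** Let $\lambda$ and $\delta$ be as in (5), and suppose the corresponding version of Algorithm 1 has accuracy at most $\delta$. If a lineage is $(k\lambda,b)$-strong with $k\ge1$ and $b\ge a/2$, then some lineage is $(k^2b\lambda,kb)$-strong. For the version using time order, this lineage can be chosen to end strictly later.

*Proof.* Write $\mu=k\lambda$, and let $p$ be the last prediction of the given lineage. The choice of $\beta$ ensures $b\ge2^{1-\beta}$, $\lambda/w\ge4^{-\beta}$ and $10^6\beta^7\le2^\beta$. Consequently
$$\mu b\ge8^{-\beta},\qquad\delta\ge8^{-\beta}.\tag{8}$$

**Choosing a threshold.** The intervals $[2^ib,2^{i+1}b)$ with $0\le i<\beta$ cover $[b,1]$. So for some $b^*\ge b$, the event $B=\{b^*\le n(p)<2b^*\}$ satisfies $\mathbb E[n(p)\mathbf 1_B]\ge\mu/\beta$. By Assumption 4.1, Lemma D.1 and (8),
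$$\sum_{h\in\mathcal H}h\Pr\big(B,\ Y\in L_h(p)\big)\ge\frac{\mu b^*}{2\beta}-2^{-4\beta}\ge\frac{\mu b^*}{4\beta}.$$
Choose the $h$ with the largest summand, and put $\rho=\Pr(B,\ Y\in L_h(p))$. Since $\rho>0$ and $g_p\le n(p)$, we have $h<2b^*$. Thus
$$h\rho\ge\frac{\mu b^*}{16\beta^2},\qquad\rho\ge\frac\mu{32\beta^2}.\tag{9}$$

**The label is crowded out.** Put $\kappa=\rho/(24\beta^2\delta)$. By (5), (8) and (9),
$$\kappa\le8^\beta,\qquad h\kappa\ge2600\,w\beta^3kb^*.\tag{10}$$
Let $K_c$ be the number of distinct labels that lineage $c$ lists at threshold $h$.

Algorithm 1 selects threshold $h$ and rank $r\le8^\beta$ with probability at least $1/(12\beta^2r)$. Its accuracy is at most $\delta$, so $Y$ has rank at most $\kappa$ in $L_h$ with probability at most $12\beta^2\kappa\delta=\rho/2$.

On the event defining $\rho$, the rank of $Y$ is at most $|L_h(p)|+\sum_cK_c$, where the sum runs over the lineages that end after $p$. On that event we also have $|L_h(p)|\le2b^*/h\le\kappa/2$. Therefore
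$$\Pr\Big(\sum_cK_c\ge\kappa/2\Big)\ge\rho/2.\tag{11}$$
In particular, some lineage ends later.

For the symmetric version,
$$\Pr(Y\in L_h,\ |L_h|\le\kappa)\le4\beta\kappa\delta\le\rho/2.$$
So (11) holds there with the sum running over all lineages.

**Merging the bounds.** Put $x=\kappa/(4w)$. On the event in (11), we have $\sum_c(K_c-x)_+\ge wx$. Hence one lineage in the sum satisfies $\mathbb E(K_c-x)_+\ge\rho x/2$. Let $q$ be its last prediction.

By (10), $hx\ge650\beta^3kb$. Apply (6) with $kb$ in place of $b$, and then use (9) and (8):
$$\mathbb E\big[n(q)\mathbf 1\{n(q)\ge kb\}\big]\ge\frac{\rho hx}{2\beta}-e^{-650\beta^2}\ge10\mu kb-8^{-\beta}\ge\mu kb.$$
Since $\mu kb=k^2b\lambda$, this lineage is $(k^2b\lambda,kb)$-strong. ∎
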